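# Locating the Ground States of Mean Field Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Ising mixed $p$-spin Hamiltonians with external field, we ask how close a noise-stable algorithm can get to a configuration of high energy, even when it cannot find one. We show that the best energy available at normalized squared distance $1-q$ from the output is the infimum of the Parisi functional over order parameters that are non-decreasing on $[q,1)$. A message passing algorithm approaches this value, and no algorithm that is stable under noise $N^{-o(1)}$ exceeds it.

For near-ground states we determine the optimal Euclidean and Hamming distances, and here the impossibility result extends to normalized polynomials of degree $o(N)$. In the pure $p$-spin model with $p\ge3$ and no field, the output of such a polynomial is almost orthogonal to every configuration of sufficiently high energy. Finally, with a non-zero field, we prove that all near-ground states share a common root. Message passing computes this root, and it is the bounded-degree part of the ground state. None of the results assumes evenness or the absence of an overlap gap.

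## 1 Introduction

Let $\Sigma_N=\{-1,1\}^N$ and let $G=(g_{i_1,\dots,i_p})$ be an array of independent standard Gaussians. We study the Hamiltonian
$$H_N(x)=\widetilde H_N(x)+\sum_i h_ix_i,\qquad \widetilde H_N(x)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.$$
The mixture $\xi(s)=\sum_p c_p^2s^p$ is assumed to satisfy $0<\xi(2)<\infty$. The field $\mathbf h=(h_i)$ is deterministic, and its empirical distribution converges in $W_2$ to a law $\mathcal L_h$. Independent samples from $\mathcal L_h$ are covered by conditioning. Inner products and norms are always normalized: $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The set of near-ground states is
$$S_\varepsilon=\{\sigma\in\Sigma_N:\ H_N(\sigma)\ge \max_{\Sigma_N}H_N-\varepsilon N\}.$$

Much is known about the energy that efficient algorithms can reach. Following Subag's work on the sphere [Sub21], the papers [Mon19, AMS21] found points of $S_\varepsilon$ by message passing when $\mathbf h=0$ and there is no overlap gap. Sellke [Sel21] handled external fields by adding a preliminary phase to the algorithm. In the other direction, overlap gaps prevent stable algorithms from entering $S_\varepsilon$ [GJ21, GJW24, HS25b]. For even $\xi$, Huang and Sellke [HS25a] identified the exact energy threshold of Lipschitz algorithms.

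These results say little about *where* the output lies. Under an overlap gap it stays a positive distance from $S_\varepsilon$, but it might agree with a near-ground state on 99% of the coordinates, or on only half. A related question arises in [Sel21]. The preliminary phase there is motivated as a search for the root of the ultrametric tree of near-ground states, but no relation between its output and the true maximizer is proved. We answer both questions.

### 1.1 Trading Energy for Distance

We use the function spaces of [AMS21, Sel21]. The space $\mathscr L$ consists of right-continuous $\gamma:[0,1)\to[0,\infty)$ such that $\xi''\gamma$ is integrable and has bounded variation on each $[0,t]$ with $t<1$. Its non-decreasing elements form $\mathscr U$. For $\gamma\in\mathscr L$, let $\Phi=\Phi_\gamma$ solve
$$\partial_t\Phi+\tfrac12\xi''(t)\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|.$$
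Let $h\sim\mathcal L_h$ be independent of a Brownian motion $B$, put $Z_t=\int_0^t\sqrt{\xi''}\,dB$, and define
$$X_t=h+\int_0^t\xi''(s)\gamma(s)M_s\,ds+Z_t,\qquad M_t=\Phi_x(t,X_t),\qquad \Gamma(t)=\mathbb E M_t^2,\tag{1.1}$$
with $M_1=\lim_{t\uparrow1}M_t$. The Parisi functional is
$$\mathsf P(\gamma)=\mathbb E\Phi_\gamma(0,h)-\frac12\int_0^1 s\,\xi''(s)\gamma(s)\,ds.$$
By the Parisi formula ([AC17], in the form of [Sel21, Theorem 1]), $\max_{\Sigma_N}H_N/N$ converges in probability to $GS=\min_{\mathscr U}\mathsf P$. The minimizer $\gamma_*$ is unique. For $q\in[0,1]$ we introduce
$$\mathsf P_q=\inf\{\mathsf P(\gamma):\ \gamma\in\mathscr L\text{ is non-decreasing on }[q,1)\}.$$
As $q$ grows, this decreases from $\mathsf P_0=GS$ to the algorithmic threshold $\mathsf P_1=\inf_{\mathscr L}\mathsf P$.

Write $G^\tau=e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'$, where $G'$ is an independent copy of $G$.

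**Definition 1.1.** An *algorithm* is a sequence of measurable maps $\mathcal A(G,\omega)\in[-1,1]^N$, where $\omega$ is an independent seed. It may depend arbitrarily on $\mathbf h$. It is *$\tau_N$-stable* if
$$\mathbb E\|\mathcal A(G,\omega)-\mathcal A(G^{\tau_N},\omega)\|^2\to0.$$

By Hermite expansion, the condition becomes weaker as $\tau_N$ decreases. It holds for polynomials $F$ of degree $o(1/\tau_N)$ with $\mathbb E\|F\|^2=O(1)$, after truncation to $[-1,1]^N$ or randomized rounding to $\Sigma_N$.

We call an algorithm *efficient* if it uses $O(1)$ evaluations of $\nabla\widetilde H_N$ and $O(N)$ scalar operations. As in [Sel21] we assume oracle access to $\Phi_\gamma$, and we count a solution of the one-dimensional equation (1.1) as a scalar operation. "With high probability" (w.h.p.) means with probability tending to $1$.

**Theorem 1.** *Let $q\in[0,1]$ and $\delta>0$.*

*(a) There is an efficient algorithm, $\tau_N$-stable for every $\tau_N\to0$, whose output $m$ has the following property. W.h.p. some $\sigma\in\Sigma_N$ satisfies*
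$$\|\sigma-m\|^2\le1-q+\delta,\qquad H_N(\sigma)/N\ge\mathsf P_q-\delta.$$

*(b) There is $c=c(\xi,\mathcal L_h,q,\delta)>0$ such that for every $N^{-c}$-stable algorithm $\mathcal A$, w.h.p. every $\sigma\in\Sigma_N$ with $\|\sigma-\mathcal A\|^2\le1-q+c$ satisfies $H_N(\sigma)/N\le\mathsf P_q+\delta$.*

At $q=1$ this is the threshold of [AMS21, Sel21, HS25a]. Our interest is in $q<1$. There $\sigma$ is not the output of the algorithm and may depend on $G$ arbitrarily.

### 1.2 The Distance to the Near-Ground States

For the rest of the introduction, $M$ and $\Gamma$ are those of $\gamma_*$. Set
$$\underline q=\inf\{t:\gamma_*(t)>0\},\qquad q_\star=\inf\big(\{t:\Gamma(t)<t\}\cup\{1\}\big),\qquad a_\star=\mathbb E|M_{q_\star}|.$$
The next lemma is proved in Section 7.

**Lemma 1.2.** *We have $\underline q<1$ and $\underline q\le q_\star$. Moreover $\Gamma(t)>t$ on $[0,\underline q)$ and $\Gamma(t)=t$ on $[\underline q,q_\star]$. Finally, $\mathsf P_q=GS$ if and only if $q\le q_\star$.*

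Thus $q_\star=1$ is exactly the no overlap gap condition of [Sel21]. For the zero-field Sherrington–Kirkpatrick model it holds by [Che26, OAI26].

**Theorem 2.** *Let $\delta>0$, and let $d_H$ be Hamming distance divided by $N$.*

*(a) For every $\varepsilon>0$, an efficient algorithm outputs $m$ such that w.h.p.*
$$\min_{\sigma\in S_\varepsilon}\|m-\sigma\|^2\le1-q_\star+\delta,\qquad \min_{\sigma\in S_\varepsilon}d_H(\operatorname{sign}(m),\sigma)\le\frac{1-a_\star}2+\delta.$$
*Both $m$ and $\operatorname{sign}(m)$ are $\tau_N$-stable for every $\tau_N\to0$.*

*(b) There is $\varepsilon>0$ such that, whenever $\mathcal A$ is $\tau_N$-stable with $N\tau_N\to\infty$, w.h.p.*
$$\max_{\sigma\in S_\varepsilon}\langle\mathcal A,\sigma\rangle\le\min\big(\sqrt{q_\star}\,\|\mathcal A\|,\ a_\star\big)+\delta.$$
*In particular $\|\mathcal A-\sigma\|^2\ge1-q_\star-2\delta$ for all $\sigma\in S_\varepsilon$. If $\mathcal A\in\Sigma_N$, then also $d_H(\mathcal A,\sigma)\ge(1-a_\star-\delta)/2$.*

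Part (b) covers degree $o(N)$. This range cannot be enlarged in general, since rounded polynomials of degree $O(N)$ find near-ground states [HS25b, Theorem 1.5].

If $c_2=0$ and $\mathcal L_h=\delta_0$, then $\Gamma(0)=\Gamma'(0)=0$ by (2.1) below, so $q_\star=0$.

**Corollary 1.3.** *Suppose $c_2=0$ and $\mathcal L_h=\delta_0$. For each $\delta>0$ there is $\varepsilon>0$ such that every $\tau_N$-stable algorithm with $N\tau_N\to\infty$ satisfies $\max_{\sigma\in S_\varepsilon}\langle\mathcal A,\sigma\rangle\le\delta$ w.h.p.*

In the pure $3$-spin model, message passing numerically reaches about 98% of the optimal energy [AM20]. Its output is nevertheless, as $\varepsilon\to0$, no closer to $S_\varepsilon$ than a random guess.

### 1.3 The Root of the Ultrametric Tree

In Theorem 2(a) the algorithm is tuned to $\varepsilon$ and may approach any point of $S_\varepsilon$. The next result describes what can be computed about all near-ground states at once, and hence about the exact maximizer. We write $\sigma^{\le D}$ for the $L^2$ projection of $\sigma(G)$ onto polynomials of degree at most $D$.

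**Theorem 3.** *Suppose $\mathcal L_h\ne\delta_0$. There are efficiently computable vectors $m^1,m^2,\dots$, with $\|m^j\|^2=t_j$ increasing to $\underline q>0$, such that the following hold.*

*(a) For all $j$ and $\delta>0$ there is $\varepsilon>0$ such that w.h.p. every $\sigma\in S_\varepsilon$ satisfies $|\langle\sigma-m^j,m^j\rangle|\le\delta$.*

*(b) Let $\sigma=\sigma(G)$ be any measurable selection from $S_{\varepsilon_N}$, where $\varepsilon_N\to0$. Then*
$$\limsup_{D\to\infty}\limsup_{N\to\infty}\mathbb E\|\sigma^{\le D}-m^j\|^2\le\underline q-t_j.$$
*The least mean squared error of a degree $D$ estimator of $\sigma$ tends to $1-\underline q$ as $N\to\infty$ and then $D\to\infty$.*

Remark 6.1 shows that, under no overlap gap, the first phase of [Sel21] converges to the same point.

### 1.4 Proof Ideas and Earlier Work

Overlap gap arguments usually control the overlaps between outputs on correlated inputs. For $q<1$ this does not control the overlaps between the configurations $\sigma$ near those outputs. We instead average $\sigma$ over correlated copies of the disorder, conditioning on events of subexponential probability so that overlaps concentrate. The main point is that these averages can be made to take prescribed norms. An energy potential is almost monotone under averaging, and this yields the upper bounds.

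Several ingredients come from earlier work.

- The potential is a variant of the generalized TAP energy of [Sub18, CPS21]. We use the uniform concentration argument of those papers level by level, as in [HS23].
- Log-convexity of overlaps under noise is due to Chatterjee [Cha09], and the reversible chain estimate in Lemma 4.5 follows [HS25b]. We also use dependent random choice [FS11] and an energy increment argument of Szemerédi type.
- The control representation of $\Phi$ is from [AC15]. Martingale formulas like (2.5) appear in [AMS21, Mou23].
- The algorithm merges the two phases of [Sel21]. Its analysis uses Bolthausen's conditioning [Bol14], and the recentering in Section 6 is in the spirit of [Bel22].

The closest results to Theorem 3 are [CT21] and [CHL18]. The first identifies the limit of Bolthausen's iteration with the Gibbs mean when the overlap concentrates. The second proves disorder chaos for ground states of even models. Optimality of message passing among low-degree estimators is known for planted signals [MW25, FJSW26]. Approximation of a solution in Hamming distance has been studied in worst-case complexity [FLN00].

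## 2 Technical Preliminaries

For a scalar function $f$ we write $\langle f(x)\rangle=\frac1N\sum_i f(x_i)$, and $\|x\|_1=\langle|x|\rangle$. Gradients are not normalized. We write $\widetilde H_G$ when the disorder needs to be specified, and $z$ denotes an independent standard Gaussian. An event is *exponentially small* if its probability is $e^{-\Omega(N)}$. The symbol $o_n(1)$ denotes an error that vanishes as $N\to\infty$ and then $n\to\infty$.

Call $G$ *regular* if $|\widetilde H_N|/N$, $\|\nabla\widetilde H_N\|$ and $\|\nabla^2\widetilde H_N\|_{\rm op}$ are at most $C=C(\xi)$ on $\{\|x\|^2\le3/2\}$. For suitable $C$, irregularity is exponentially small [Sel21, Proposition 2.1].

### 2.1 Properties of the Parisi PDE and SDE

We use the following standard facts for $\gamma\in\mathscr L$; see [AMS21, Section 6] and [Sel21, Sections 2.3 and 7].

The function $\Phi(t,\cdot)$ is even, convex, $1$-Lipschitz and at least $|x|$. In the supremum norm, it is continuous in $t$ and Lipschitz in $\gamma\in L^1(\xi''dt)$. For $r<1$, its $x$-derivatives are bounded and continuous on $[0,r]\times\mathbb R$, and $\Phi_{xx}>0$ there by the strong maximum principle. The process $M$ is a martingale, and
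$$\Gamma'(t)=\xi''(t)\,\mathbb E\,\Phi_{xx}(t,X_t)^2\tag{2.1}$$
is continuous on $[0,1)$. If $\gamma+s\chi\in\mathscr L$ for small $s>0$, then
$$\frac{d}{ds}\mathsf P(\gamma+s\chi)\Big|_{s=0+}=\frac12\int_0^1\xi''(t)\chi(t)(\Gamma(t)-t)\,dt.\tag{2.2}$$
The references assume that $\chi$ vanishes near $1$. The Lipschitz dependence on $\gamma$ removes this restriction.

Put $\Psi(t)=\int_t^1\xi''(s)(\Gamma(s)-s)\,ds$. Taking $\chi=1_{[t,1)}$ and $\chi=\pm\gamma_*$ shows that for $\gamma=\gamma_*$,
$$\Psi\ge0,\qquad\int_0^1\xi''\gamma_*\,(\Gamma(s)-s)\,ds=0.\tag{2.3}$$

A *control* is a progressively measurable process with $|\alpha_s|\le1$. Let $X^\alpha_s=x+\int_r^s\xi''\gamma\alpha+Z_s-Z_r$. For $r\le r'\le1$, Itô's formula gives
$$\mathbb E\Big[\Phi(r',X^\alpha_{r'})-\frac12\int_r^{r'}\xi''\gamma\alpha^2\Big]=\Phi(r,x)-\frac12\,\mathbb E\int_r^{r'}\xi''\gamma\,\big(\alpha_s-\Phi_x(s,X_s^\alpha)\big)^2ds.\tag{2.4}$$
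Taking $\alpha=M$ and using $|X_1|=M_1X_1$, we obtain
$$\mathsf P(\gamma)=\mathbb E[M_1(h+Z_1)]+\frac12\int_0^1\xi''\gamma\,(\Gamma(s)-s)\,ds.\tag{2.5}$$

For $\rho,r\in[0,1]$ and $a\in[-1,1]$, define
$$\psi_\rho(r,x)=\mathbb E\,\Phi\big(r,x+\sqrt{(1-\rho)\xi'(r)}\,z\big),\qquad\Lambda_{\rho,r}(a)=\inf_x\{\psi_\rho(r,x)-ax\}.$$
The function $\Lambda$ is finite and jointly continuous in $(\rho,r,a)$, and $\Lambda_{1,1}=0$. We write $\Lambda^\gamma$ when $\gamma$ needs to be specified. For Lipschitz $\varphi$, let
$$\mathcal V_\rho^{r,r'}[\varphi](x)=\sup_\alpha\mathbb E\Big[\varphi\Big(x+\int_r^{r'}\xi''\gamma\alpha+\sqrt\rho\,(Z_{r'}-Z_r)\Big)-\frac12\int_r^{r'}\xi''\gamma\alpha^2\Big].$$

**Lemma 2.1.** *(a) $\mathcal V_\rho^{r,r'}[\psi_\rho(r',\cdot)]\le\psi_\rho(r,\cdot)$.*

*(b) Let $M$ and $\Gamma$ be those of $\gamma$. For every $\hat\gamma\in\mathscr L$,*
$$\mathbb E\,\Lambda^{\hat\gamma}_{1,r}(M_r)-\frac12\int_r^1s\,\xi''\hat\gamma\,ds\ \ge\ \mathbb E[M_1(Z_1-Z_r)]+\frac12\int_r^1\xi''\hat\gamma\,(\Gamma(s)-s)\,ds.$$

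*Proof.* For (a), let $Z'$ be an independent copy of $Z$. Apply (2.4) with driving noise $\sqrt\rho Z+\sqrt{1-\rho}Z'$ and starting point $x+\sqrt{1-\rho}Z_r'$.

For (b), let $\mathbb E_r$ denote expectation given the history up to time $r$. Apply (2.4) to $\hat\gamma$ with $r'=1$ and $\alpha=M$, and use $|y|\ge M_1y$. This gives
$$\Phi_{\hat\gamma}(r,x)-xM_r\ge\mathbb E_r\Big[M_1(Z_1-Z_r)+\frac12\int_r^1\xi''\hat\gamma M_s^2\,ds\Big].$$
Minimize over $x$ and take expectations. ∎

### 2.2 Upper and Lower Bounds on Bands

Let $\mathbb G_n=([-1,1]\cap\frac1n\mathbb Z)^N$. The following version of Guerra's bound [Gue03] is proved in Section 7.

**Lemma 2.2.** *Fix $\gamma\in\mathscr L$ and $\rho_0,C_0>0$. Let $\rho\in[\rho_0,1]$, and suppose $\gamma$ is non-decreasing on $[r,r')$. Let $\zeta$ be the sum of $\rho\xi$ and an affine function, with $\zeta'(r)\ge0$. Let $K$ be a centered Gaussian process on $S\subseteq\mathbb G_n$ such that for all $u,v\in S$,*
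$$\big|\|u\|^2-r'\big|\le C_0/n,\qquad\big|\mathbb E[K(u)K(v)]/N-\zeta(\langle u,v\rangle)\big|\le C_0/n.$$
*Let $V$ be continuous on $[-1,1]$, and put $\varphi(y)=\max_{|a|\le1}\{ay+V(a)\}$. Then for all $x\in\mathbb R^N$,*
$$\mathbb E\max_{u\in S}\Big\{\frac{K(u)}N+\langle x,u\rangle+\langle V(u)\rangle\Big\}\le\frac1N\sum_i\mathbb E\,\mathcal V_\rho^{r,r'}[\varphi]\big(x_i+\sqrt{\zeta'(r)}\,z\big)-\frac12\int_r^{r'}s\,\xi''\gamma\,ds+o_n(1).$$
*The error is uniform in everything except $\xi,\gamma,\rho_0,C_0$.*

For lower bounds we use the generalized TAP formula. Let $\mu_m$ be the empirical distribution of the coordinates of $m$. For a law $\mu$ on $[-1,1]$ with second moment $r$, put
$$\mathrm{TAP}(\mu)=\inf_{\hat\gamma\in\mathscr U}\Big\{\int\Lambda^{\hat\gamma}_{1,r}\,d\mu-\frac12\int_r^1s\,\xi''\hat\gamma\,ds\Big\}.$$

**Proposition 2.3** ([CPS21, Theorem 8 and Section 3.2]). *The functional $\mathrm{TAP}$ is weakly continuous. Given $\kappa>0$, let $\eta$ be small enough and $n$ large enough. Then w.h.p., for every $m\in[-1,1]^N$ there are $\sigma^1,\dots,\sigma^n\in\Sigma_N$ such that all $\langle\sigma^a,m\rangle$ and all $\langle\sigma^a,\sigma^b\rangle$ with $a\ne b$ are within $\eta$ of $\|m\|^2$, and*
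$$\frac1{nN}\sum_a\big(\widetilde H_N(\sigma^a)-\widetilde H_N(m)\big)\ge\mathrm{TAP}(\mu_m)-\kappa.$$

## 3 The Main Algorithm

### 3.1 One Iteration for Both Phases

Fix $\gamma\in\mathscr L$, $\bar q<1$ and $\Delta\in[0,1/2]$. Define
$$t_0=0,\qquad t_{j+1}=\Gamma(t_j\wedge\bar q)+\Delta.$$
The function $\Gamma$ is strictly increasing by (2.1). We use the iteration in two situations.

1. If $\Gamma(t)+\Delta>t$ on $[0,\bar q]$, then $J=\min\{j:t_j\ge\bar q\}$ is finite and $t_0<\dots<t_{J+1}$. We run steps $j=0,\dots,J$.
2. If $\gamma=\gamma_*$, $\bar q=\underline q>0$ and $\Delta=0$, then $t_j$ increases strictly to $\underline q$ by Lemma 1.2. We run any fixed number of steps.

Extend $Z$ to $[0,3/2]$. Its path on $[0,t_j]$ is determined by the increments $Z_{t_l}-Z_{t_{l-1}}$ and an independent collection $\omega$ of Gaussian bridges. Solving (1.1) pathwise, we can write
$$M_{t_j\wedge\bar q}=F_j(h,Z_{t_1}-Z_{t_0},\dots,Z_{t_j}-Z_{t_{j-1}};\omega).$$
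By Gronwall's inequality, $F_j$ is Lipschitz in its real arguments, uniformly in $\omega$.

The seed consists of independent copies $\omega_1,\dots,\omega_N$ of $\omega$ and a uniform $w\in\Sigma_N$. Start from $m^0=0$. Let $\Pi_j$ be the orthogonal projection onto $V_j=\operatorname{span}(m^1,\dots,m^j)$, and set
$$\begin{aligned}
g^j&=(I-\Pi_j)\big(\nabla\widetilde H_N(m^j)-\nabla\widetilde H_N(m^{j-1})\big)\qquad(j\ge1),\\
f^j_i&=F_j(h_i,g^1_i,\dots,g^j_i;\omega_i),\\
m^{j+1}&=m^j+\sqrt{t_{j+1}-t_j}\,\frac{(I-\Pi_j)(f^j+\sqrt\Delta\,w)}{\|(I-\Pi_j)(f^j+\sqrt\Delta\,w)\|}.
\end{aligned}$$
If the denominator vanishes, use any unit vector in $V_j^\perp$. By construction $\langle m^j,m^l\rangle=t_{j\wedge l}$. Write $z^j=g^1+\dots+g^j$. Telescoping gives
$$(I-\Pi_j)\nabla\widetilde H_N(m^j)=(I-\Pi_j)z^j.\tag{3.1}$$

Express the disorder in an orthonormal basis whose first $j$ vectors span $V_j$. Let $\mathcal F_j$ be generated by the seed, by $m^1,\dots,m^j$, and by the coefficients having at most one index larger than $j$. Then $m^{j+1}$ is $\mathcal F_j$-measurable. By induction and rotational invariance in $V_j^\perp$, the remaining coefficients are independent standard Gaussians given $\mathcal F_j$. They form the process
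$$K_j(x)=\widetilde H_N(x)-\widetilde H_N(\Pi_jx)-N\langle\nabla\widetilde H_N(\Pi_jx),x-\Pi_jx\rangle.\tag{3.2}$$
Given $\mathcal F_j$, this process is therefore centered Gaussian with covariance
$$N\big[\xi(R)-\xi(R')-\xi'(R')(R-R')\big],\qquad R=\langle x,y\rangle,\quad R'=\langle\Pi_jx,\Pi_jy\rangle.\tag{3.3}$$

**Lemma 3.1.** *At each step $j$ the following hold, with limits in probability.*

*(a) The joint empirical distribution of $(\mathbf h,w,z^l,f^l)_{l\le j}$ converges in $W_2$ to the law of $(h,w_0,Z_{t_l},M_{t_l\wedge\bar q})_{l\le j}$, where $w_0$ is an independent sign.*

*(b) $\|m^{j+1}-f^j-\sqrt\Delta\,w\|\to0$.*

*(c) $\widetilde H_N(m^{j+1})/N-\langle z^j,m^{j+1}\rangle\to0$.*

*(d) Uniformly in $\tau$, we have $\mathbb E\|f^j(G)-f^j(G^\tau)\|^2\le C_j\tau+o(1)$. The same holds for $m^{j+1}$.*

*Proof.* By (3.2), $g^{l+1}=(I-\Pi_{l+1})\nabla K_l(m^{l+1})$. By (3.3), given $\mathcal F_l$ this vector is centered Gaussian with covariance $(\xi'(t_{l+1})-\xi'(t_l))(I-\Pi_{l+1})$. Adding an independent Gaussian vector in $V_{l+1}$ changes it by $O(N^{-1/2})$ in probability and makes its coordinates i.i.d. and independent of the past. The law of large numbers now gives (a).

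For (b), part (a) and induction give $\langle f^j+\sqrt\Delta w,m^l\rangle\to\Gamma(t_{l-1})+\Delta=t_l$ for $1\le l\le j$. Hence $\|\Pi_j(f^j+\sqrt\Delta w)-m^j\|\to0$. Also $\|f^j+\sqrt\Delta w\|^2\to t_{j+1}$. The denominator defining $m^{j+1}$ therefore tends to $\sqrt{t_{j+1}-t_j}$, which proves (b).

By (3.1) and (3.2),
$$\widetilde H_N(m^{l+1})-\widetilde H_N(m^l)=N\langle z^l,m^{l+1}-m^l\rangle+K_l(m^{l+1}).$$
The last term is $O(\sqrt N)$ in probability. We may replace $z^l$ by $z^j$, because $g^{l'}\perp V_{l+1}$ for $l'>l$. Summing over $l\le j$ gives (c).

Finally, $\widetilde H_{G^\tau}-\widetilde H_G$ has the law of $\sqrt{2(1-e^{-\tau})}\,\widetilde H_N$. Its gradient is thus uniformly $O(\sqrt\tau)$ w.h.p. When both disorders are regular and all denominators are bounded below, each operation in the iteration is Lipschitz in the previous iterates. Induction and boundedness of $f^j$ and $m^{j+1}$ give (d). ∎

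In the first situation the output is $m=f^J\in[-1,1]^N$. By Lemma 3.1, $\mu_m\to\operatorname{Law}(M_{\bar q})$, and w.h.p.
$$H_N(m)/N\ge\mathbb E[M_{\bar q}(h+Z_{\bar q})]-C(\xi)\sqrt\Delta-o(1).\tag{3.4}$$
The output is $\tau_N$-stable for every $\tau_N\to0$. So is $\operatorname{sign}(m)$. Indeed, if $\bar q>0$ then $M_{\bar q}$ has no atoms, by Girsanov's theorem and $\Phi_{xx}>0$. If $\bar q=0$ then $m$ does not depend on $G$.

### 3.2 Computing the Energy Near the Output

Say that $(\gamma,\bar q)$, with $\bar q<1$, is *$\theta$-admissible* if
$$\Gamma(t)\ge t-\theta\ \text{ on }[0,\bar q],\qquad\Gamma(\bar q)\le\bar q+\theta,\qquad\Psi\ge-\theta\ \text{ on }[\bar q,1],\qquad\int_0^1\xi''\gamma\,(\Gamma(s)-s)\,ds=0.$$

**Proposition 3.2.** *For each $\kappa>0$ there is $\theta>0$ such that the following holds. Let $(\gamma,\bar q)$ be $\theta$-admissible. Let $m\in[-1,1]^N$ be random, with $\mu_m\to\operatorname{Law}(M_{\bar q})$ in probability and $H_N(m)/N\ge\mathbb E[M_{\bar q}(h+Z_{\bar q})]-\kappa$ w.h.p. Then w.h.p. there are $\sigma^1,\dots,\sigma^n\in\Sigma_N$ with*
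$$\Big\|\frac1n\sum_a\sigma^a-m\Big\|\le\kappa,\qquad\|\sigma^a-m\|^2\le1-\bar q+\kappa,\qquad\frac1n\sum_a\frac{H_N(\sigma^a)}N\ge\mathsf P(\gamma)-C\kappa,$$
*where $C$ depends only on $\mathcal L_h$.*

*Proof.* Write $\mu=\operatorname{Law}(M_{\bar q})$ and $e=\mathbb E[M_1(Z_1-Z_{\bar q})]$. We claim that $\mathrm{TAP}(\mu)\ge e-\kappa$ once $\theta$ is small.

Otherwise there are counterexamples with $\theta\to0$, along which $(\mu,\bar q,e)$ converges to some $(\mu_\infty,r,e_\infty)$. The second moment of $\mu_\infty$ is $r$. For bounded $\hat\gamma\in\mathscr U$,
$$\int_{\bar q}^1\xi''\hat\gamma\,(\Gamma(s)-s)\,ds=\hat\gamma(\bar q)\Psi(\bar q)+\int_{(\bar q,1)}\Psi\,d\hat\gamma\ \ge\ -\theta\sup\hat\gamma.\tag{3.5}$$
Insert this in Lemma 2.1(b) and pass to the limit. Bounded $\hat\gamma$ are dense in $\mathscr U$, so $\mathrm{TAP}(\mu_\infty)\ge e_\infty$. This contradicts the continuity of $\mathrm{TAP}$ and proves the claim.

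Now take $\theta\le\kappa/2$ and apply Proposition 2.3 with $\eta$ small and $n$ large. Its overlap conditions give the first two conclusions. The average field energy of the $\sigma^a$ is within $\|\mathbf h\|\kappa$ of that of $m$. The third conclusion follows, since $\mathbb E[M_{\bar q}(h+Z_{\bar q})]+e=\mathsf P(\gamma)$ by (2.5). ∎

*Proof of Theorem 1(a).* Since $\mathsf P_q$ is non-increasing and the distance has slack $\delta$, we may assume $q<1$. Take a partition of $[0,1]$ that contains $q$ and has mesh at most $\theta'<1-q$. Minimize $\mathsf P$ over the non-negative functions that are constant on its cells and non-decreasing on $[q,1)$. The control $\alpha\equiv\operatorname{sign}(h)$ shows that $\mathsf P(\gamma)\ge\frac12\int(1-s)\xi''\gamma\,ds$, so a minimizer $\gamma$ exists.

By (2.2), this minimizer has three properties:

- $\int_0^1\xi''\gamma\,(\Gamma(s)-s)\,ds=0$.
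- $\Psi\ge0$ at the partition points in $[q,1]$, so $\Psi\ge-\xi''(1)\theta'$ on $[q,1]$.
- $\int_I\xi''(\Gamma(s)-s)\,ds\ge0$ for each cell $I\subseteq[0,q)$. Since $\Gamma$ is increasing, it follows that $\Gamma(t)\ge t-2\theta'$ on $[0,q]$.

Let $\bar q$ be the first $t\in[q,1-\theta']$ with $\Gamma(t)\le t$, or $1-\theta'$ if there is none. Then $(\gamma,\bar q)$ is $\theta$-admissible with $\theta=O(\theta')$. Run the algorithm with $\Delta=2\theta$. For small $\theta'$, (3.4) allows us to apply Proposition 3.2. Since $\bar q\ge q$ and $\mathsf P(\gamma)\ge\mathsf P_q$, the best of the $\sigma^a$ has the required properties. ∎

*Proof of Theorem 2(a).* Take $\bar q=q_\star$ if $q_\star<1$, and take $\bar q$ close to $1$ otherwise. By Lemma 1.2 and (2.3), $(\gamma_*,\bar q)$ is $0$-admissible. Run the algorithm with small $\Delta>0$ and apply Proposition 3.2. W.h.p. no configuration has energy above $N(GS+\kappa)$, so all but a fraction $O(\kappa/\varepsilon)$ of the $\sigma^a$ lie in $S_\varepsilon$. Hence
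$$\operatorname{dist}(m,\operatorname{conv}S_\varepsilon)=O(\kappa+\kappa/\varepsilon).\tag{3.6}$$
Up to this error, $\max_{S_\varepsilon}\langle m,\sigma\rangle\ge\|m\|^2$ and $\max_{S_\varepsilon}\langle\operatorname{sign}(m),\sigma\rangle\ge\|m\|_1$. The right-hand sides converge to $\bar q$ and $\mathbb E|M_{\bar q}|$. Taking $\kappa$ small completes the proof. ∎

## 4 Averaging over Correlated Disorder

Nothing in this section depends on the Hamiltonian. Let $Y$ be a copy of the disorder, let $P_t(Y,\cdot)$ be the conditional law of $Y^t$, and let $T_t$ be the corresponding Ornstein–Uhlenbeck operator. A *partial map* is a measurable function $u(G)\in[-1,1]^N$ defined on an event, its *domain*, and extended by zero elsewhere. All choices below can be made measurably.

A law $\nu$ is *$\eta$-pure* for a random vector $u$ if $\operatorname{Var}_\nu\langle e,u\rangle\le\eta$ for all unit vectors $e$. Suppose $\|u\|\le1$, and let $v$ and $\mathsf C$ be its mean and covariance operator. Two independent samples then satisfy
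$$\mathbb E\big(\langle u,u'\rangle-\|v\|^2\big)^2=2\langle v,\mathsf Cv\rangle+\operatorname{tr}\mathsf C^2\le3\eta.\tag{4.1}$$

**Lemma 4.1** (Purification). *Let $\|u\|\le1$ under $\nu$. There is an $\eta$-pure law $\nu'\le2^{4/\eta^2}\nu$ with $\|\mathbb E_{\nu'}u\|\ge\|\mathbb E_\nu u\|$.*

*Proof.* Let $v=\mathbb E_\nu u$, and suppose $\operatorname{Var}_\nu\langle e,u\rangle>\eta$. The densities $1\pm\frac12\langle e,u-v\rangle$ take values in $[0,2]$. They give means $v\pm v'$ with $\|v'\|>\eta/2$. One of them therefore increases the squared norm of the mean by more than $\eta^2/4$. This can be repeated at most $4/\eta^2$ times. ∎

**Definition 4.2.** A partial map $v$ is a *$(t,\lambda)$-average* of $u$ if its domain has probability at least $e^{-\lambda}$ and, on this domain,
$$v(Y)=\int u\,d\nu_Y$$
for a probability measure $\nu_Y\le e^\lambda P_t(Y,\cdot)$ carried by the domain of $u$. The average is *$\eta$-pure* if every $\nu_Y$ is.

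Statements about $\|v\|$ always refer to the domain of $v$. For even $k\ge2$, define
$$R_k(u,t)=\big(\mathbb E\|T_tu^{\otimes k}\|^2\big)^{1/k}=\big(\mathbb E\langle u(G^1),u(G^2)\rangle^k\big)^{1/k},$$
where $G^1,G^2$ are conditionally independent samples from $P_t(Y,\cdot)$. This is non-decreasing in $k$. Hermite expansion gives $R_k^k=\sum_dw_de^{-2td}$ with $w_d\ge0$ and $\sum_dw_d\le1$. Thus $R_k$ is continuous and non-increasing in $t$. Hölder's inequality gives
$$R_k(u,(1-\eta)t)\le R_k(u,t)^{1-\eta}\le R_k(u,t)+\eta.\tag{4.2}$$

**Lemma 4.3.** *(a) If $v$ is a $(t,\lambda)$-average of $u$ with $\|v\|^2\ge r>0$, then for $0\le s\le t$,*
$$R_k(u,t)\ge e^{-4\lambda/k}r,\qquad R_k(v,s)\,R_k(u,t-s)\ge e^{-4\lambda/k}r^2.$$

*(b) For $\eta\in(0,1/2)$ there is $C_1(\eta)$ such that the following holds. If $R_k(u,t)\ge r\ge\eta$, then $u$ has an $\eta$-pure $(t,C_1k)$-average $v$ with $\|v\|^2\ge r-3\eta$.*

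*Proof.* (a) Let $G\sim P_t(Y,\cdot)$. Jensen's inequality under $\nu_Y$ gives $\mathbb E\langle v(Y),u(G)\rangle^k\ge e^{-2\lambda}r^k$. The left side equals $\mathbb E\langle T_sv^{\otimes k},T_{t-s}u^{\otimes k}\rangle$, so Cauchy–Schwarz gives the second bound. The first follows in the same way, with $v/\|v\|$ in place of $v$ and $s=0$.

(b) Put $r_1=(1-\eta)r$ and $p=\eta^{k+1}/4$. We have
$$\mathbb P\big(|\langle u(G^1),u(G^2)\rangle|\ge r_1\big)\ge r^k-r_1^k\ge4p.$$
So for one choice of sign and a set of $Y$ of probability at least $p$, the event $\pm\langle u(G^1),u(G^2)\rangle\ge r_1$ has conditional probability at least $p$. Fix such a $Y$ and let $\mu=P_t(Y,\cdot)$.

Let $n=\lceil2/\eta^2\rceil$ and $p'=(p/2)^{n+2}$. Let $b$ be the supremum of $\|\mathbb E_\mu[u\mid A]\|$ over events $A$ in the domain of $u$ with $\mu(A)\ge p'$. For each fixed vector $y$,
$$\mu\big(\pm\langle u,y\rangle>b\|y\|\big)<p',\tag{4.3}$$
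since otherwise conditioning on this event would contradict the definition of $b$.

Sample $G,G^1,\dots,G^n$ independently from $\mu$, and put $y=\frac1n\sum_au(G^a)$. With probability at least $p/2$, the set $A_G=\{G':\pm\langle u(G),u(G')\rangle\ge r_1\}$ has measure at least $p/2$. Given such a $G$, and given that all $G^a$ lie in $A_G$, Chebyshev's inequality gives $\|y\|\le b+\eta$ with probability at least $1/2$. Thus, with probability at least $p'$, both $\pm\langle u(G),y\rangle\ge r_1$ and $\|y\|\le b+\eta$ hold.

Since $y$ is independent of $G$, (4.3) forces $r_1\le b(b+\eta)$. Hence $b^2\ge r-2\eta$. Condition on a nearly optimal event $A$ and purify. ∎

The next lemma produces an average of prescribed norm to which the same lemma can be applied again.

**Lemma 4.4.** *For $\eta\in(0,1/2)$ and $T\ge1$ there is $C$ such that the following holds. Suppose $R_k(u,s)\ge r\ge\eta$ with $s\in(0,1]$. Then there are $t\in[s,T]$, an even $k'\le k(2/s)^C$, and an $\eta$-pure $(t,k')$-average $v$ of $u$ with $\|v\|^2\ge r-3\eta$. Moreover, either $t=T$, or*
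$$\|v\|^2\le r+3\eta\quad\text{and}\quad R_{k'}(v,\eta s)\ge r-9\eta.$$

*Proof.* Take an integer $L\ge4(C_1+1)/\eta$. Let $k_j=kL^j$, and let $s_j$ be the largest time in $[s,T]$ with $R_{k_j}(u,s_j)\ge r$. The $s_j$ are non-decreasing, so $s_j\ge(1-\eta)s_{j+1}$ for some $j\le\eta^{-1}\log(T/s)$. For this $j$ we have $k_{j+2}\le k(2/s)^C$.

If $s_{j+1}=T$, apply Lemma 4.3(b) at time $T$ with exponent $k_{j+1}$, and take $k'=k_{j+2}$.

Otherwise put $t=s_j$, $k'=k_{j+1}$ and $\lambda=(C_1+1)k_j$, so that $4\lambda/k'\le\eta$. By continuity $R_{k'}(u,s_{j+1})=r$. Then (4.2) gives
$$R_{k'}(u,t)\le r+\eta,\qquad R_{k'}(u,(1-\eta)t)\le r+2\eta.$$
Let $v$ be given by Lemma 4.3(b) at time $t$ with exponent $k_j$. The part of its domain where $\|v\|^2>r+3\eta$ has probability less than $e^{-\lambda}$. Otherwise Lemma 4.3(a) would give $R_{k'}(u,t)\ge e^{-\eta}(r+3\eta)>r+\eta$. Delete this part. The remaining domain has probability at least $e^{-C_1k_j}-e^{-\lambda}\ge e^{-\lambda}$.

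If $r\le9\eta$, the final claim is trivial. Otherwise Lemma 4.3(a) gives
$$R_{k'}(v,\eta s)\ge R_{k'}(v,\eta t)\ge e^{-\eta}\frac{(r-3\eta)^2}{r+2\eta}\ge r-9\eta.\qquad∎$$

When only one average is needed, the cost can be made linear in $1/s$. This is what gives degree $o(N)$ in Theorem 2.

**Lemma 4.5.** *Fix $0<r<r'$, $T>0$, an even $k$, and $0<\eta\le(r'-r)/4$. Suppose $u$ is defined everywhere and $R_k(u,\tau_N)\ge r'$, where $\tau_N\to0$ and $N\tau_N\to\infty$. Then for large $N$ there are $t\le T$ and an $\eta$-pure $(t,o(N))$-average $v$ of $u$ with $\|v\|^2\ge r$. Moreover, either $t\ge T/2$ or $\|v\|^2\le r+\eta$.*

*Proof. Step 1: a good observation.* An observation of type $(s,L)$ is a pair $O=(Y,\ell)$, where $Y\sim P_s(G,\cdot)$ and $\ell=\ell(Y,G)\in\{1,\dots,L\}$. Put $\bar u(O)=\mathbb E[u(G)\mid O]$. Let $\Theta(s,L)\le1$ be the supremum of $\mathbb E\|\bar u(O)\|^2$ over such observations. Letting $\ell$ depend on additional independent randomness, which is also observed, does not increase this supremum.

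Let $O,O'$ be conditionally independent copies given $G$. The pair $(Y,Y')$ has total signal-to-noise ratio $2/(e^{2s}-1)\le1/(e^s-1)$. It can therefore be generated from one sample of $P_{s/2}(G,\cdot)$ and independent noise. Hence both $\mathbb E\|\mathbb E[u\mid O,O']\|^2$ and $\Theta(s,2L)$ are at most $\Theta(s/2,L^2)$ when $L\ge2$.

Fix a small $\theta>0$. Among the pairs $(s,L)=(2^{-j}\tau_N,2^{2^j})$ with $0\le j\le1/\theta$, one satisfies $\Theta(s/2,L^2)\le\Theta(s,L)+\theta$. Choose $O$ of this type within $\theta$ of the supremum. By orthogonality of conditional expectations,
$$\mathbb E\|\bar u(O)-\bar u(O')\|^2\le8\theta.$$
Next, append to $\ell$ the sign of $\langle e,u-\bar u(O)\rangle$, where $e$ is a top eigenvector of $\operatorname{Cov}(u\mid O)$. This increases $\mathbb E\|\bar u\|^2$ by at least $\frac14\mathbb E\|\operatorname{Cov}(u\mid O)\|_{\rm op}^2$. Therefore
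$$\mathbb E\|\operatorname{Cov}(u\mid O)\|_{\rm op}^2\le8\theta.$$

Jensen's inequality gives $\mathbb E\|\mathbb E[u^{\otimes k}\mid O]\|^2\ge(r')^k$. With (4.1), this implies $\mathbb E\|\bar u(O)\|^{2k}\ge(r')^k-O(k\theta^{1/4})$. So $\|\bar u(O)\|^2\ge(r+r')/2$ with probability at least $2p$, where $p>0$ does not depend on small $\theta$.

Call $O$ *good* if
$$\|\operatorname{Cov}(u\mid O)\|_{\rm op}\le\eta/2,\qquad\|\bar u(O)\|^2\ge r+\eta,\qquad\mathbb P(\ell\mid Y)\ge\theta/L.$$
Call $(O,O')$ good if both observations are good and $\|\bar u(O)-\bar u(O')\|\le\eta/2$. For small $\theta$, this has probability at least $p$.

*Step 2: a path with small steps.* Let $O_0,O_1,\dots$ be the stationary reversible Markov chain with $(O_j,O_{j+1})\sim(O,O')$. A transition samples $G$ from its conditional law given $O_j$ and then observes it afresh. Choose an even $n$ with $(2n+1)s\in[T/2,T]$. Then $n=o(N)$.

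Restricting the transition kernel to good pairs gives a self-adjoint operator $\mathsf A$. By the spectral theorem and Jensen's inequality, the first $n$ pairs are all good with probability
$$(1,\mathsf A^n1)_{L^2}\ge(1,\mathsf A1)_{L^2}^n\ge p^n.$$
For a set of $O_0$ of probability at least $p^n/2$, the conditional probability is thus at least $p^n/2$. Fix such an $O_0$. Let $Q_0$ be the law of the path conditioned on all $n$ pairs being good.

*Step 3: purifying along the path.* Obtain $Q_j$ from $Q_{j-1}$ by applying Lemma 4.1 to $\bar u(O_j)$ with parameter $\eta/2$. Put $b_j=\|\mathbb E_{Q_j}\bar u(O_j)\|^2$. Then $b_0\ge r+\eta$ and $b_j\ge b_{j-1}-\eta$. Stop at the first $j\ge1$ with $b_j\le r+\eta$, or at $j=n$. In either case $b_j\ge r$.

Sample $O_j$ from $Q_j$, then sample $G$ from its conditional law given $O_j$. The resulting law $\nu$ is $\eta$-pure for $u$, and its mean has squared norm $b_j$. For a good observation, the conditional law of $G$ is at most $(L/\theta)P_s(Y,\cdot)$. Composing these bounds along the path gives
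$$\nu\le2p^{-n}\,2^{16n/\eta^2}(L/\theta)^{n+1}P_{(2j+1)s}(Y_0,\cdot).$$
Finally, fix the most likely value of $(\ell_0,j)$. This leaves a set of $Y_0$ of probability at least $p^n/(2Ln)$, and gives the required $((2j+1)s,O(n))$-average. ∎

Stable algorithms enter the impossibility proofs only through the following lemma.

**Lemma 4.6.** *Let $\mathcal A$ be deterministic and $\tau_N$-stable, let $F$ be continuous, and fix $p,\eta>0$. Suppose $\langle\mathcal A,u\rangle\ge F(\|\mathcal A\|)$ on an event of probability at least $p$ in the domain of $u$. Then for large $N$, $u$ has an $\eta$-pure $(\tau_N,O(1))$-average $v$ with*
$$\langle\mathcal A(Y),v(Y)\rangle\ge F(\|\mathcal A(Y)\|)-\eta.$$

*Proof.* Let $G\sim P_{\tau_N}(Y,\cdot)$. By stability, with probability at least $p/2$ the point $G$ is in the domain and $\langle\mathcal A(Y),u(G)\rangle\ge F(\|\mathcal A(Y)\|)-\eta$. For a set of $Y$ of probability at least $p/4$, this event has conditional probability at least $p/4$. Condition on it and purify. ∎

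The restriction to deterministic algorithms is harmless. If a stable algorithm succeeds with probability at least $p$, Markov's inequality gives seeds for which it succeeds with probability at least $p/2$ and remains stable.

## 5 Impossibility of Getting Closer

In arguments by contradiction we pass to subsequences of $N$ without comment.

### 5.1 An Energy Potential

Fix $\gamma\in\mathscr L$. For $u\in[-1,1]^N$ with $r=\|u\|^2$, define
$$\mathcal E_\rho(G,u)=\sqrt\rho\,\frac{\widetilde H_G(u)}N+\langle\mathbf h,u\rangle+\langle\Lambda_{\rho,r}(u)\rangle-\frac12\int_r^1s\,\xi''\gamma\,ds.$$
For regular $G$, this is uniformly continuous in $(\rho,u)$, with a modulus independent of $N$. On $\Sigma_N$ we have $\mathcal E_1=H_N/N$.

**Proposition 5.1.** *Suppose $\gamma$ is non-decreasing on $[r,r')$. Fix $\kappa,\rho_0>0$, and let $\eta>0$ be sufficiently small. Let $\rho'\in[\rho_0,1]$ and $t\in[0,\infty]$, both possibly depending on $N$, and put $\rho=\rho'e^{-2t}$.*

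*Let $u$ be a partial map with $|\|u\|^2-r'|\le3\eta$. Suppose $\mathcal E_{\rho'}(G,u(G))\ge E$ on its domain, outside an exponentially small event. Let $v$ be an $\eta$-pure $(t,o(N))$-average of $u$ with $\|v\|^2\ge r-3\eta$. Then*
$$\mathcal E_\rho(Y,v(Y))\ge E-\kappa$$
*on the domain of $v$, outside an exponentially small event.*

*Proof.* Let $n$ be large, and let $G^1,\dots,G^n$ be conditionally independent samples from $P_t(Y,\cdot)$. Call $u^1,\dots,u^n\in\mathbb G_n$, with mean $m$, a *clique* if
$$\big|\|u^a\|^2-r'\big|\le\frac{10}n,\qquad\big|\langle u^a,u^b\rangle-\|m\|^2\big|\le\frac{10}n\quad(a\ne b),\qquad\|m\|^2\ge r-\frac{10}n.$$
We first show that, outside an exponentially small event, every clique satisfies
$$\frac1n\sum_a\mathcal E_{\rho'}(G^a,u^a)\le\mathcal E_\rho(Y,m)+o_n(1).\tag{5.1}$$

Fix $m$, and let $r_1$ be the point of $[r,r']$ nearest to $\|m\|^2$. Let $S$ be the set of members of cliques with mean $m$. For $y\in S$, both $\langle y,m\rangle$ and $\|m\|^2$ equal $r_1+O(1/n)$. Define
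$$K^a(y)=\sqrt{\rho'}\,\widetilde H_{G^a}(y)-\sqrt\rho\,\big[\widetilde H_Y(m)+N\langle\nabla\widetilde H_Y(m),y-m\rangle\big].$$
The process $\sqrt{\rho'}\widetilde H_{G^a}$ is $\sqrt\rho\widetilde H_Y$ plus an independent copy of $\sqrt{\rho'-\rho}\,\widetilde H_N$. So for $y,y'\in S$ with overlap $R$,
$$\frac{\mathbb E[K^a(y)K^b(y')]}N=\rho\big[\xi(R)-\xi(r_1)-\xi'(r_1)(R-r_1)\big]+1_{a=b}(\rho'-\rho)\xi(R)+O(1/n).\tag{5.2}$$
Let $W_m$ be the maximum, over cliques with mean $m$, of
$$\frac1n\sum_a\Big[\frac{K^a(u^a)}N+\langle\Lambda_{\rho',r'}(u^a)\rangle\Big].$$

For any $x\in\mathbb R^N$, add the vanishing quantity $\frac1n\sum_a\langle x,u^a-m\rangle$, and maximize each summand separately over $S$. Lemma 2.2 applies on $[r_1,r')$, with $\rho'$ in place of $\rho$ and with $\zeta'(r_1)=(\rho'-\rho)\xi'(r_1)$. Gaussian smoothing with this variance turns $\psi_{\rho'}(r_1,\cdot)$ into $\psi_\rho(r_1,\cdot)$. Lemma 2.1(a) therefore gives
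$$\mathbb EW_m\le\frac1N\sum_i\big[\psi_\rho(r_1,x_i)-x_im_i\big]-\frac12\int_{r_1}^{r'}s\,\xi''\gamma\,ds+o_n(1).$$
Minimizing over $x$ replaces the first term by $\langle\Lambda_{\rho,r_1}(m)\rangle$.

By (5.2), the variable $\frac1{nN}\sum_aK^a(u^a)$ has variance $O(1/(nN))$ for every clique. Gaussian concentration gives
$$\mathbb P\big(W_m>\mathbb EW_m+n^{-1/4}\big)\le e^{-N\sqrt n/C}.$$
There are at most $(2n^2+1)^N$ possible means. For large $n$, a union bound proves (5.1), because the gradient terms in $\sum_aK^a(u^a)$ cancel.

Now consider the event that (5.1) fails, that one of the disorders is irregular, or that some $G^a$ lies in the exceptional set of $u$. By Markov's inequality, its conditional probability is exponentially small for all $Y$ outside an exponentially small set. For such $Y$ in the domain of $v$, it remains exponentially small under $\nu_Y^{\otimes n}$, whose density is $e^{o(N)}$.

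Take $\eta\le1/(6n^4)$. Under $\nu_Y^{\otimes n}$, by (4.1) and Chebyshev's inequality, the following both hold with probability at least $1/4$:

- all overlaps $\langle u(G^a),u(G^b)\rangle$ with $a\ne b$ are within $1/n$ of $\|v(Y)\|^2$;
- the mean of the $u(G^a)$ is within $\sqrt{2/n}$ of $v(Y)$.

Rounding these vectors to $\mathbb G_n$ gives a clique. For some such sample (5.1) applies, and uniform continuity gives $\mathcal E_\rho(Y,v(Y))\ge E-o_n(1)$. ∎

**Lemma 5.2.** *For regular $G$ and all $u\in[-1,1]^N$, we have $\mathcal E_\rho(G,u)\le\mathsf P(\gamma)+C\sqrt\rho+o(1)$.*

*Proof.* Since $|\mathcal E_\rho-\mathcal E_0|\le C\sqrt\rho$, it suffices to take $\rho=0$. Let $r=\|u\|^2$ and $I=\int_0^r\xi''\gamma$. The constant control $\alpha\equiv u_i$ in (2.4) gives
$$\Phi(0,h_i)\ge\psi_0(r,h_i+u_iI)-\tfrac12u_i^2I\ge\Lambda_{0,r}(u_i)+h_iu_i+\tfrac12u_i^2I.$$
Average over $i$ and use $rI\ge\int_0^rs\,\xi''\gamma\,ds$. ∎

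### 5.2 Proof of Theorem 1(b)

The case $q=0$ is the Parisi formula, so let $q>0$. By continuity of $\mathsf P$ in $L^1(\xi''dt)$, there is a step function $\gamma$ with $\mathsf P(\gamma)\le\mathsf P_q+\delta/4$ that is non-decreasing on $[r_1,1)$ for some $r_1\in(0,q)$. Choose
$$1=r_0>r_1>\dots>r_d>r_{d+1}=0$$
so that $\gamma$ is non-decreasing on each $[r_{i+1},r_i)$.

Choose $T\ge1$ so that the term $C\sqrt\rho$ in Lemma 5.2 is at most $\delta/4$ for $\rho\le e^{-2T}$. Let $\kappa=\delta/(4d+4)$. Take $\eta\le\min_i(r_i-r_{i+1})/10$ small enough for Proposition 5.1 on each interval, with $e^{-2T}$ as the lower bound on $\rho'$. Finally, with $C$ now the constant of Lemma 4.4, take
$$c<\min\Big(\frac1{Cd},\frac{q-r_1}4\Big).$$

Suppose the conclusion fails with probability bounded below. Fix the seed, and let the partial map $u_0=\sigma(G)$ select a violating configuration. On its domain,
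$$\langle\mathcal A,\sigma\rangle\ge\tfrac12(q-c+\|\mathcal A\|^2).$$
Lemma 4.6, with tolerance $c$, gives an $(N^{-c},O(1))$-average $v$ with
$$\|v\|^2\ge2\langle\mathcal A,v\rangle-\|\mathcal A\|^2\ge q-3c>r_1.$$
By Lemma 4.3(a), $R_{k_0}(u_0,N^{-c})\ge r_1$ for some even constant $k_0$.

Starting from $\rho^{(0)}=1$, we construct partial maps $u_i$ satisfying
$$\mathcal E_{\rho^{(i)}}(G,u_i(G))\ge\mathsf P_q+\delta-i\kappa\tag{5.3}$$
on their domains, outside exponentially small events. We stop as soon as $\rho^{(i)}\le e^{-2T}$. Until then we also maintain
$$\big|\|u_i\|^2-r_i\big|\le3\eta,\qquad R_{k_i}(u_i,\eta^iN^{-c})\ge r_{i+1},\qquad k_i=O(N^{cCi}).$$

For $i<d$, apply Lemma 4.4 with $r=r_{i+1}$. It gives an $\eta$-pure $(t,k_{i+1})$-average $u_{i+1}$ of $u_i$, where $k_{i+1}=O(N^{cC(i+1)})=o(N)$. Set $\rho^{(i+1)}=\rho^{(i)}e^{-2t}$. Proposition 5.1 gives (5.3). If we do not stop, then $t<T$, and the second alternative of Lemma 4.4 gives the remaining conditions.

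For $i=d$, condition the law of $G$ on the domain of $u_d$ and purify. This gives an $\eta$-pure $(\infty,o(N))$-average $u_{d+1}$. Proposition 5.1 gives (5.3) with $\rho^{(d+1)}=0$.

When we stop, the potential is at least $\mathsf P_q+3\delta/4$ on an event of probability $e^{-o(N)}$. For regular disorder, Lemma 5.2 bounds it by $\mathsf P_q+\delta/2+o(1)$. This is a contradiction. ∎

### 5.3 Proof of Theorem 2(b)

From now on $\gamma=\gamma_*$.

**Lemma 5.3.** *In each case below there is $\kappa>0$ such that, outside an exponentially small event, $\mathcal E_\rho(G,u)\le GS-\kappa$ for all the indicated $(\rho,u)$.*

*(a) $\rho$ lies in a fixed compact subset of $(0,1)$, and $\|u\|^2\ge r_0$ for a fixed $r_0>\underline q$.*

*(b) $\rho=1$, $r=\|u\|^2\le r_0$, and $\langle f(u)\rangle\ge\mathbb Ef(M_r)+\delta$. Here $r_0<1$, $\delta>0$ and the $1$-Lipschitz function $f$ on $[-1,1]$ are fixed.*

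*Proof.* Apply Lemma 2.2 on $[0,r)$ with $K=\sqrt\rho\widetilde H_N$, $x=\mathbf h$ and $V=\Lambda_{\rho,r}+\lambda f$. Combine it with Gaussian concentration, a finite grid of values of $(\rho,r)$, and uniform continuity. For any fixed $\lambda$ and $\kappa'>0$, outside an exponentially small event,
$$\mathcal E_\rho(G,u)+\lambda\langle f(u)\rangle\le GS+\mathbb E\big[\mathcal V_\rho^{0,r}[\varphi](h)-\Phi(0,h)\big]+\kappa'\tag{5.4}$$
for all the indicated $(\rho,u)$, where $r=\|u\|^2$.

(a) Take $\lambda=0$, so that $\varphi=\psi_\rho(r,\cdot)$. Apply (2.4) as in Lemma 2.1(a). The control is independent of $Z'$, so its payoff falls short of $\Phi(0,h)$ by at least
$$\frac12\int_0^r\xi''\gamma\ \mathbb E\operatorname{Var}_z\Phi_x\big(s,y_s+\sqrt{(1-\rho)\xi'(s)}\,z\big)\,ds,\qquad\text{where }|y_s|\le|h|+|Z_s|+\int_0^1\xi''\gamma.$$
The variance is a positive continuous function of $(s,y_s,\rho)$, and $y_s$ is tight uniformly over controls. Restrict the integral to a compact subinterval of $(\underline q,r_0)$, on which $\gamma$ is bounded below. This gives a uniform positive deficit in (5.4).

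(b) Since $\Phi_{xx}\le C$ on $[0,r_0]\times\mathbb R$,
$$ay+\Lambda_{1,r}(a)\le\Phi(r,y)-\frac{(a-\Phi_x(r,y))^2}{2C}.$$
Hence $\varphi\le\Phi(r,\cdot)+\lambda f(\Phi_x(r,\cdot))+C\lambda^2$. For a control $\alpha$, let $D/2$ be the deficit in (2.4). Gronwall's inequality gives $\mathbb E|X_r^\alpha-X_r|\le C\sqrt D$. For $\lambda>0$, the expectation in (5.4) is therefore at most
$$\lambda\mathbb Ef(M_r)+C\lambda^2+\sup_{D\ge0}\{C\lambda\sqrt D-D/2\}\le\lambda\mathbb Ef(M_r)+C'\lambda^2.$$
Thus $\mathcal E_1\le GS-\lambda\delta+C'\lambda^2+\kappa'$. Take $\lambda$ small and then $\kappa'$ small. ∎

**Proposition 5.4.** *For each $r'\in(q_\star,1)$ there is $\varepsilon>0$ such that the following holds. For every selection $\sigma(G)\in S_\varepsilon$, every fixed even $k$, and every $\tau_N\to0$ with $N\tau_N\to\infty$, we have $R_k(\sigma,\tau_N)<r'$ for large $N$.*

*Proof.* Choose $r\in(q_\star,r')$ with $\Gamma(r)<r$. There are $T,\kappa>0$ such that, outside an exponentially small event, $\mathcal E_\rho(G,u)\le GS-\kappa$ in both of the regions
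$$\{\rho\ge e^{-2T},\ r\le\|u\|^2\le r+\kappa\},\qquad\{e^{-2T}\le\rho\le e^{-T},\ \|u\|^2\ge r\}.$$
For the first region, use Lemma 5.3(b) with $f(a)=a^2/2$, and choose $T$ by continuity in $\rho$. For the second, use Lemma 5.3(a) and decrease $\kappa$.

Let $\varepsilon=\kappa/4$. By Gaussian concentration, $H_N(\sigma)/N\ge GS-\kappa/2$ outside an exponentially small event. Suppose $R_k(\sigma,\tau_N)\ge r'$. For small $\eta$, Lemma 4.5 gives an $\eta$-pure $(t,o(N))$-average $v$ such that $(e^{-2t},v)$ lies in one of the two regions. But Proposition 5.1, applied on $[0,1)$, shows that its potential is at least $GS-3\kappa/4$ on an event of probability $e^{-o(N)}$. This is a contradiction. ∎

*Proof of Theorem 2(b).* If $q_\star=1$, then $a_\star=1$ and there is nothing to prove. Otherwise choose $r\in(q_\star,1)$ with
$$\sqrt r\le\sqrt{q_\star}+\delta/2,\qquad\mathbb E|M_r|\le a_\star+\delta/4.$$
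Let $\kappa$ be given by Lemma 5.3(b) for $f=|\cdot|$, $r_0=r$ and tolerance $\delta/4$. Fix $r'\in(q_\star,r)$, and take $\varepsilon\le\kappa/4$ small enough for Proposition 5.4. We may assume $\tau_N\to0$.

Suppose one of the two bounds fails with probability bounded below. Fix the seed, and let $\sigma(G)$ maximize $\langle\mathcal A,\cdot\rangle$ over $S_\varepsilon$. For small $\eta\le\delta/2$, Lemma 4.6 gives an $\eta$-pure $(\tau_N,O(1))$-average $v$ of $\sigma$ with
$$\langle\mathcal A,v\rangle\ge\sqrt{q_\star}\|\mathcal A\|+\delta/2\qquad\text{or}\qquad\langle\mathcal A,v\rangle\ge a_\star+\delta/2,$$
according to which bound fails.

In the first case $\|v\|^2\ge r$, because $\|\mathcal A\|\le1$.

In the second case $\|v\|_1\ge\mathbb E|M_r|+\delta/4$. By Proposition 5.1 and $\tau_N\to0$, we have $\mathcal E_1(Y,v)>GS-\kappa$ outside an exponentially small event. Since $\mathbb E|M_s|$ is non-decreasing, Lemma 5.3(b) forces $\|v\|^2>r$ outside such an event. Delete this event from the domain.

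In both cases Lemma 4.3(a) gives $R_k(\sigma,\tau_N)\ge r'$ for a large constant $k$. This contradicts Proposition 5.4. ∎

## 6 Finding the Root

Suppose $\mathcal L_h\ne\delta_0$. Then $\Gamma(0)>0$, so $\underline q>0$ by Lemma 1.2. Run the iteration of Section 3 with $\gamma=\gamma_*$, $\bar q=\underline q$ and $\Delta=0$. The drift in (1.1) vanishes before time $\underline q$. Thus no seed is needed, and
$$f^j=\Phi_x(t_j,\mathbf h+z^j).$$

*Proof of Theorem 3(a).* We prove the following stronger statement by induction on $j$. For each $\kappa>0$ there is $\varepsilon>0$ such that w.h.p.
$$\|\Pi_j\sigma-m^j\|\le\kappa\qquad\text{for all }\sigma\in S_\varepsilon.\tag{6.1}$$
This is trivial for $j=0$. Assume it for $j$, and let
$$S=\{\sigma\in\Sigma_N:\|\Pi_j\sigma-m^j\|\le1/n\}.$$
For each $n$, we have $S_\varepsilon\subseteq S$ w.h.p. once $\varepsilon$ is small.

Lemma 3.1(c) and $g^j\perp m^j$ give $\widetilde H_N(m^j)/N-\langle z^j,m^j\rangle\to0$. So by (3.1) and (3.2), w.h.p. and uniformly on $S$,
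$$\frac{H_N(\sigma)}N=\langle\mathbf h+z^j,\sigma\rangle+\frac{K_j(\sigma)}N+o_n(1).$$

Let $e$ be an $\mathcal F_j$-measurable unit vector, and let $\lambda>0$. By (3.3), Lemma 2.2 applies conditionally on $\mathcal F_j$ on the interval $[t_j,1)$. We take $\rho=1$, $\zeta'(t_j)=0$, $V=0$ and $x=\mathbf h+z^j+\lambda e$. Together with Gaussian concentration, it gives w.h.p.
$$\begin{aligned}
\max_{\sigma\in S}\Big\{\frac{H_N(\sigma)}N+\lambda\langle e,\sigma\rangle\Big\}&\le\big\langle\Phi(t_j,\mathbf h+z^j+\lambda e)\big\rangle-\frac12\int_{t_j}^1s\,\xi''\gamma_*\,ds+o_n(1)\\
&\le GS+\lambda\langle e,f^j\rangle+C\lambda^2+o_n(1).
\end{aligned}$$
The second line uses Lemma 3.1(a), the bound on $\Phi_{xx}$, and $\gamma_*=0$ on $[0,t_j]$. The last of these gives $\mathbb E\Phi(t_j,h+Z_{t_j})=\mathbb E\Phi(0,h)$.

By Lemma 3.1(b), w.h.p. every $\sigma\in S_\varepsilon$ therefore satisfies
$$\langle e,\sigma-m^{j+1}\rangle\le C\lambda+\frac{\varepsilon+o_n(1)}\lambda.$$
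Let $e$ run over an orthonormal basis of the $\mathcal F_j$-measurable space $V_{j+1}$ and over the negatives of these vectors. Choose $\lambda$ small, then $n$ large, and then $\varepsilon$ small. This proves (6.1) for $j+1$. ∎

*Proof of Theorem 3(b).* We first claim that for every fixed $t>0$,
$$\limsup_{N\to\infty}\mathbb E\|T_t\sigma\|^2\le\underline q.$$
Otherwise $\|T_t\sigma(Y)\|^2\ge r_0$ with probability bounded below, for some $r_0>\underline q$. For any $\eta$, purifying $P_t(Y,\cdot)$ gives an $\eta$-pure $(t,O(1))$-average $v$ with $\|v\|^2\ge r_0$. By Proposition 5.1, for any $\kappa>0$ we can arrange that $\mathcal E_{e^{-2t}}(Y,v)\ge GS-\kappa$ with probability bounded below. This contradicts Lemma 5.3(a).

Since $\mathbb E\|\sigma^{\le D}\|^2\le e^{2tD}\mathbb E\|T_t\sigma\|^2$, letting $t\downarrow0$ gives
$$\limsup_{N\to\infty}\mathbb E\|\sigma^{\le D}\|^2\le\underline q.\tag{6.2}$$
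Lemma 3.1(d) with $\tau=1/D$ shows that $\mathbb E\|m^j-(m^j)^{\le D}\|^2\le C_j/D+o(1)$. Part (a) gives $\mathbb E\langle\sigma,m^j\rangle\to t_j$. Hence
$$\liminf_{N\to\infty}\mathbb E\langle\sigma^{\le D},m^j\rangle\ge t_j-\sqrt{C_j/D}.\tag{6.3}$$
Expanding the square and using (6.2) and (6.3) proves the first assertion.

By (6.3), also $\liminf_N\mathbb E\|\sigma^{\le D}\|^2\ge t_j-2\sqrt{C_j/D}$ for every $j$. The least mean squared error at degree $D$ is $1-\mathbb E\|\sigma^{\le D}\|^2$, so the second assertion follows. ∎

**Remark 6.1.** Suppose $q_\star=1$, and let $\hat m^k$ be the iterates of the first phase in [Sel21, Section 3.1]. It is shown there that $\mu_{\hat m^k}\to\operatorname{Law}(M_{\underline q})$, and that the limiting energy tends to $\mathbb E[M_{\underline q}(h+Z_{\underline q})]$ as $k\to\infty$. The pair $(\gamma_*,\underline q)$ is $0$-admissible. As in (3.6), for each fixed $\varepsilon$ the point $\hat m^k$ is then within $o_k(1)$ of $\operatorname{conv}S_\varepsilon$. Theorem 3(a) gives $\|\hat m^k-m^j\|^2\le\underline q-t_j+o_k(1)$ w.h.p. The two iterations therefore find the same root.

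## 7 Proof of Lemmas 1.2 and 2.2

*Proof of Lemma 1.2.* If $\gamma_*\equiv0$, then $M_t=\mathbb E[\operatorname{sign}(h+Z_1)\mid h+Z_t]$. This gives $1-\Gamma(t)\ge c\sqrt{1-t}$ near $1$, contradicting $\Psi\ge0$. Hence $\underline q<1$.

By (2.3), $\int\Psi\,d\gamma_*=0$. The non-negative function $\Psi$ thus vanishes at $\underline q$. If $\underline q>0$, then $\Psi'(\underline q)=0$, so $\Gamma(\underline q)=\underline q$. If $\underline q=0$, then $\Gamma(0)>0$ would make $\Psi$ negative just after $0$, so again $\Gamma(\underline q)=\underline q$. Similarly, $\Gamma'(\underline q)>1$ would make $\Psi$ negative just after $\underline q$. Thus $\Gamma'(\underline q)\le1$.

On $[0,\underline q]$, the process $\Phi_{xx}(t,X_t)$ is a martingale with strictly increasing second moment. By (2.1), $\Gamma$ is strictly convex there. It follows that $\Gamma(t)>t$ for $t<\underline q$, and so $q_\star\ge\underline q$. On $[\underline q,q_\star]$ we have $\Gamma(t)\ge t$, while
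$$0\le\Psi(q_\star)=-\int_{\underline q}^{q_\star}\xi''(\Gamma(t)-t)\,dt.$$
Hence $\Gamma(t)=t$ on this interval.

Let $q\le q_\star$, and let $\hat\gamma\in\mathscr L$ be non-decreasing on $[q,1)$. We have $\Phi_{\hat\gamma}(0,h)\ge\Lambda^{\hat\gamma}_{1,0}(M_0)+hM_0$. Lemma 2.1(b), (2.3) and (2.5) give
$$\mathsf P(\hat\gamma)\ge GS+\frac12\int_0^1\xi''\hat\gamma\,(\Gamma(s)-s)\,ds.$$
The integrand is non-negative on $[0,q]$. The integral over $[q,1]$ is non-negative by the identity in (3.5). Thus $\mathsf P_q=GS$.

If $q>q_\star$, there is an interval $I\subseteq[0,q)$ on which $\Gamma(t)<t$. By (2.2), $\mathsf P(\gamma_*+s1_I)<GS$ for small $s>0$. Thus $\mathsf P_q<GS$. ∎

*Proof of Lemma 2.2.* Put $\beta=\sqrt n$ and $L=n^{1/4}$. Replacing $\gamma$ by $\min(\lfloor L\gamma\rfloor/L,L)$ changes the claimed bound by $o_n(1)$, uniformly. After a further arbitrarily small change, we may assume that $\gamma=\rho\beta\theta_l$ on $[s_l,s_{l+1})$, where
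$$r=s_0<\dots<s_d=r',\qquad0<\theta_0<\dots<\theta_{d-1}<1.$$

Let $(w_\alpha)_{\alpha\in\mathbb N^d}$ be the Ruelle cascade with parameters $\theta_l$ [Pan13, Section 2.3]. Write $s_{\alpha\alpha'}=s_l$ when $\alpha$ and $\alpha'$ share exactly their first $l$ coordinates. Take independent centered Gaussian processes $z_1,\dots,z_N,y$ with covariances
$$\mathbb E[z_i(\alpha)z_i(\alpha')]=\zeta'(s_{\alpha\alpha'}),\qquad\mathbb E[y(\alpha)y(\alpha')]=\int_r^{s_{\alpha\alpha'}}s\,\zeta''(s)\,ds.$$

We use Talagrand's positivity principle in the form of [Pan07, Theorem 1]. It provides a conditionally centered Gaussian field $g$ on the unit sphere, with variance bounded in terms of $n$ alone, that has the following property. After any probability measure on the sphere is tilted by $e^g$, two independent samples have overlap at most $-1/n$ with expected probability at most $1/n$. Put $\hat u=u/\|u\|$, with an arbitrary unit vector if $u=0$. For $\tau\in[0,1]$, define
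$$\mathcal H_\tau(u,\alpha)=\sqrt\tau\big(K(u)+\sqrt N\,y(\alpha)\big)+\sum_i\Big[\big(x_i+\sqrt{1-\tau}\,z_i(\alpha)\big)u_i+V(u_i)\Big],$$
$$\phi(\tau)=\frac1{\beta N}\,\mathbb E\log\sum_{u\in S,\ \alpha}w_\alpha e^{\beta\mathcal H_\tau(u,\alpha)+g(\hat u)}.$$
Removing $g$ changes $\phi$ by at most $C(n)/N$.

Let $(u^1,\alpha^1)$ and $(u^2,\alpha^2)$ be independent samples from the associated Gibbs measure. Gaussian integration by parts gives
$$\phi'(\tau)=\frac\beta2\,\mathbb E\big[\mathsf D(\|u^1\|^2,r')-\mathsf D(\langle u^1,u^2\rangle,s_{\alpha^1\alpha^2})\big]+O(\beta/n),$$
where
$$\mathsf D(R,s)=\zeta(R)-\zeta(s)-\zeta'(s)(R-s)=\rho\big[\xi(R)-\xi(s)-\xi'(s)(R-s)\big].$$
The first term in the expectation is $O(1/n)$. The function $\mathsf D$ is bounded and Lipschitz, and it is non-negative for $R\ge0$. The positivity principle therefore gives $\phi'\le C\beta/n$.

The recursion formula for the cascade [Pan13, Section 2.3] evaluates both endpoints. At $\tau=1$, up to $o_n(1)$, the value of $\phi$ is at least the expected maximum in the statement plus
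$$\frac\beta2\sum_l\theta_l\int_{s_l}^{s_{l+1}}s\,\zeta''(s)\,ds=\frac12\int_r^{r'}s\,\xi''\gamma\,ds.$$
At $\tau=0$, use $\mathcal H_0\le\sum_i\varphi(x_i+z_i(\alpha))$ and $|S|\le(2n+1)^N$. This gives
$$\phi(0)\le\frac{\log(2n+1)}\beta+\frac1N\sum_i\mathbb E\,U\big(r,x_i+\sqrt{\zeta'(r)}\,z\big)+o_n(1),$$
where $U$ is the Cole–Hopf solution of
$$\partial_sU+\tfrac12\xi''\big(\rho\,U_{xx}+\gamma\,U_x^2\big)=0,\qquad U(r',\cdot)=\varphi.$$
Since $\varphi$ is $1$-Lipschitz, so is $U(s,\cdot)$. Itô's formula, as in (2.4), identifies $U(r,\cdot)$ with $\mathcal V_\rho^{r,r'}[\varphi]$. Both $\beta/n$ and $\log(2n+1)/\beta$ tend to zero, which completes the proof. ∎
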